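# Clean Minimax Rates for Regression with Label-Dependent Noise of Unbounded Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with noisy labels, the size of the annotation error often depends on the true label. A robust loss then discounts some labels more than others and is biased, while the squared loss pays for the full noise variance. We show that this trade-off can be avoided. We study Gaussian regression with known residual variance, observed through an unknown symmetric noise whose law depends arbitrarily on the true label. The noise needs no moments. It suffices that a fixed positive fraction of the errors be bounded and that the values of the regression function have an absolutely continuous component.

We give a two-level calibration procedure that uses no clean or repeated labels. It converts any predictor of the noisy-label distribution with squared error $\eta^2$ into an estimator of the clean regression function with squared error $O(\eta^2+N^{-1+\gamma})$, for every $\gamma>0$. In particular, the minimax rate over Hölder functions that are not nearly constant is exactly the clean rate. We also prove that no polynomial rate is possible if regions of the input space are fitted separately, if the noise may also depend on the input, or if the residual variance is unknown.

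## 1 Introduction

Continuous labels such as ages, angles and clinical scores are rarely recorded exactly, and some values are harder to annotate than others. Guo, Wang and Yi [1] model this by
$$Y=f(X)+\varepsilon',\qquad \widetilde Y=Y+\varsigma(X,Y)\,\varepsilon'',$$
with an unknown scale $\varsigma$. They argue that one mechanism cannot handle both small and large errors. Their method, GRAIN, therefore combines global structure among samples with residual correction. Their guarantee covers one robust loss and a linear head on fixed features, with constants that depend on moments of $\varsigma$. It leaves open what combining the two levels can achieve.

Label dependence is a real obstacle. When $\varsigma$ varies with $Y$, the total error $\widetilde Y-f(X)$ can be skewed even if $\varepsilon'$ and $\varepsilon''$ are Gaussian. Discounting large errors then amounts to selecting on the clean label. For example, if every negative label receives a huge error, a robust fit effectively sees only positive labels. The labels at one input cannot reveal this bias.

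We show that the bias can be removed by comparing inputs, provided the noise depends on the input only through the label. The conditional laws of $\widetilde Y$ then lie on one curve, indexed by $f(x)$. Our main structural result is that **the shape of this curve determines its parametrization**, almost Lipschitz stably and uniformly over noise magnitudes.

This leads to a procedure with two levels. The *coarse-grained level* fits the curve and assigns pseudo labels. The *fine-grained level* refits it from residuals orthogonal to the curve, so that pseudo-label errors matter only at second order. The procedure transfers the pointwise accuracy of any noisy-label predictor to the clean regression function (Theorem 4.3) and attains clean minimax rates (Corollary 4.4). In the same model, local fitting with any loss has worst-case risk bounded away from zero (Theorem 5.1).

## 2 Related Work

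**Learning with Noisy Labels.** In classification, class-dependent noise can be removed by correcting the loss or post-processing noisy class probabilities [2, 3], under conditions that identify the transition matrix [4]. Our result is a counterpart for continuous labels. Robust regression usually assumes a moment bound [1, 5, 6] or a symmetric total error. Compton and Schramm [7] obtain near-optimal linear rates even with a vanishing fraction of accurate labels, for errors that are symmetric and independent of the input. The total error in our model satisfies none of these conditions.

**Measurement Error and Missing Responses.** The closest model is that of Breunig and Martin [8]. They allow an unknown residual law and asymmetric label-dependent error, and they identify $f$ up to an increasing transformation. Their point identification uses additive separability and two anchor values, and their rates contain an ill-posedness factor. We assume Gaussian residuals and symmetric noise, and need neither separability nor anchors. Identification by centering the error at the true value appears in [9].

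The limiting case $\varsigma\in\{0,\infty\}$ is regression with responses missing not at random. Parametric models can then be estimated when selection depends only on the response [10, 11, 12]. Rates are logarithmic when it also depends on the input [13, 14]. In those problems every observed label is exact, whereas here no label need be exact and all intermediate noise scales may occur. We know of no earlier result giving clean nonparametric rates in this setting.

**Tools.** We use kernel mean embeddings [15], Neyman orthogonality [16], Tweedie's formula [17] and concentration-compactness [18]. We also use a Remez-type inequality and the classical comparison argument for Hamilton–Jacobi equations. The determinant in Appendix A.3 is modeled on Kolmogorov's cycle criterion [19].

## 3 Preliminaries

A *channel* is a Markov kernel $K$ on $\mathbb R$ such that every $K(y,\cdot)$ is symmetric about zero. Let $\mathcal K$ be the set of channels. We observe $N\ge4$ independent copies of $(X,\widetilde Y)$, where
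$$Y=f(X)+\varepsilon',\qquad \widetilde Y=Y+W,\qquad W\mid(X,Y)\sim K(Y,\cdot).\tag{1}$$
Here $\varepsilon'\sim\mathcal N(0,1)$ is independent of $X$, and both $f$ and $K\in\mathcal K$ are unknown. Any other known residual variance reduces to this case by scaling. The model includes $W=\varsigma\varepsilon''$ with symmetric $\varepsilon''$ and a possibly random scale whose law depends on $Y$. Write $T=f(X)$ and $I=[-M,M]$, where $M\ge1$ is known.

**Assumption 3.1.** There are constants $L,\alpha,\kappa>0$ such that:

1. $|f|\le M$;
2. $\mathbb P(|W|\le L)\ge\alpha$;
3. for some Borel set $E\subset I$ of Lebesgue measure $|E|\ge\kappa$, we have $\mathbb P(T\in F)\ge\kappa|F|$ for all Borel $F\subset E$.

Condition 2 is marginal. It allows 99% of the labels, including every label outside some interval, to receive arbitrarily large errors. Condition 3 says that the law of $f(X)$ has an absolutely continuous part.

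Let $\mathbb H=L^2([-1,1],d\omega/2;\mathbb C)$, and embed labels by $\Phi(z)(\omega)=e^{i\omega z}$. With $\phi$ the standard normal density, define the *label curve*
$$g_K(t,\omega)=\int e^{i\omega y}\chi_K(y,\omega)\,\phi(y-t)\,dy,\qquad \chi_K(y,\omega)=\int\cos(\omega w)\,K(y,dw).\tag{2}$$
We write $g_K(t)\in\mathbb H$ for $g_K(t,\cdot)$ and $\dot g_K$ for its derivative in $t$. Then
$$m(x):=g_K(f(x))=\mathbb E\{\Phi(\widetilde Y)\mid X=x\}.$$

The curve extends to an entire function of $t$. For such functions put $\|G\|_*=\sup_{|z|\le M+3}\|G(z)\|$. The $L^2$ norm of a random variable, or of a function of $X$, is $\|\cdot\|_2$. Throughout, $\gamma\in(0,1/2]$ is arbitrary. Unless stated otherwise, constants depend only on $(M,L,\alpha,\kappa,\gamma)$.

## 4 Dual-Granularity Calibration for Noisy Regression

The input to the procedure is any measurable predictor $\widehat m$ with values in the unit ball of $\mathbb H$, trained on separate data. Its error is
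$$\eta^2=\mathbb E\|\widehat m(X)-m(X)\|^2.$$
One can obtain $\widehat m$ by regressing the bounded responses $\cos(\omega\widetilde Y)$ and $\sin(\omega\widetilde Y)$ on $X$. One can also embed any estimated conditional distribution, in which case $\|\widehat m(x)-m(x)\|$ is at most twice its total variation error.

Split the sample into halves with empirical means $P_1$ and $P_2$. Minimizations over $\mathcal K$ are carried out to accuracy $1/N$. For measurability, use a countable family whose curves are uniformly dense on $I$, and take the smallest minimizer when minimizing over $I$.

### 4.1 Coarse-Grained Structuring: Fitting the Label Curve

First fit a curve to the predictions and read off pseudo labels:
$$K_1\in\arg\min_{K'\in\mathcal K}P_1\Big[\min_{t\in I}\|\widehat m(X)-g_{K'}(t)\|^2\Big],\qquad S(x)\in\arg\min_{t\in I}\|\widehat m(x)-g_{K_1}(t)\|.\tag{3}$$
This objective sees the curve only as a set. The next result shows that the set fixes the label values.

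**Proposition 4.1.** Suppose Assumption 3.1 holds. For every $K'\in\mathcal K$ and every $I$-valued variable $S$ defined jointly with $T$,
$$\|g_{K'}-g_K\|_*+\|S-T\|_2\le C\big\{\mathbb E\|g_{K'}(S)-g_K(T)\|^2\big\}^{(1-\gamma)/2}.$$

### 4.2 Fine-Grained Refinement: Orthogonal Residual Learning

Proposition 4.1 loses a small power, so a second step is needed for exact rates. For $a,b\in\mathbb H$, let
$$(a\wedge b)(\omega,\omega')=a(\omega)b(\omega')-a(\omega')b(\omega).$$
In the product $L^2$ norm, $\|a\wedge b\|^2=2\|b\|^2\operatorname{dist}(a,\mathbb Cb)^2$. We refit the channel by the convex problem
$$K_2\in\arg\min_{K'\in\mathcal K}P_2\big\|\{\Phi(\widetilde Y)-g_{K'}(S(X))\}\wedge\dot g_{K_1}(S(X))\big\|^2.\tag{4}$$
To first order, an error in a pseudo label moves the residual along the tangent, which (4) ignores. The remaining directions still determine the curve.

**Proposition 4.2.** Suppose Assumption 3.1 holds. For every $K'\in\mathcal K$, the difference $\delta=g_{K'}-g_K$ satisfies
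$$\|\delta\|_*\le C\big\{\mathbb E\|\delta(T)\wedge\dot g_K(T)\|\big\}^{1-\gamma}.$$

### 4.3 Unified Framework: Recovering the Clean Rate

The final estimator is
$$\widehat f(x)\in\arg\min_{t\in I}\|\widehat m(x)-g_{K_2}(t)\|.\tag{5}$$
It does not use $L$, $\alpha$, $\kappa$ or $\gamma$.

**Theorem 4.3.** Suppose model (1) and Assumption 3.1 hold.

(i) There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le C(\eta^4+1/N)^{1-\gamma}$ such that
$$|\widehat f(x)-f(x)|\le C\|\widehat m(x)-m(x)\|+\xi\qquad\text{for all }x.$$
In particular, $\mathbb E\|\widehat f-f\|_2^2\le C(\eta^2+N^{-1+\gamma})$.

(ii) Suppose the sample instead comes from a law with the same input distribution, within total variation distance $\zeta$ of the model. Then the pointwise bound holds with $\mathbb E\xi^2\le C(\eta^4+\zeta^2+1/N)^{1-\gamma}$.

Because the bound is pointwise, guarantees for $\widehat m$ in the supremum norm or under a different test distribution also pass to $\widehat f$.

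**Corollary 4.4.**

(i) For every finite class $\mathcal F$ of $I$-valued functions, there is an estimator such that, under model (1) and Assumption 3.1,
$$\mathbb E\|\widehat f-f\|_2^2\le C\Big\{\min_{f'\in\mathcal F}\|f'-f\|_2^2+\frac{\log|\mathcal F|}{N}+N^{-1+\gamma}\Big\}.$$

(ii) Let $X$ be uniform on $[0,1]^p$, and fix $\beta\ge1$ and $0<\kappa_0\le M/4$. Let $f$ range over the $\beta$-Hölder ball of radius $M$, subject to $\max f-\min f\ge\kappa_0$. Let $K$ range over all channels with $\mathbb P(|W|\le L)\ge\alpha$. Then
$$\inf_{\widehat f}\sup_{f,K}\mathbb E\|\widehat f-f\|_2^2\asymp N^{-2\beta/(2\beta+p)},$$
with constants depending on $(M,L,\alpha,\kappa_0,\beta,p)$.

**Remark 4.5.** The first two terms in (i) are the usual bound for least squares on clean labels. The last term is negligible whenever that bound is of order $N^{-r}$ with $r<1$. The class $\mathcal F$ may be a discretized class of deep networks, so the features need not be fixed.

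## 5 Lower Bounds

The next theorem shows that comparing distant inputs is necessary, and that three of our hypotheses cannot be removed.

**Theorem 5.1.** Let $X$ be uniform on $[0,1]$, and take $M=L=1$, $\alpha=1/4$ and $\kappa=1/2$. There is an absolute constant $c>0$ such that, for every $N$, the worst-case value of $\mathbb E\|\widehat f-f\|_2^2$ is at least:

(i) $c$, under model (1) and Assumption 3.1, for every estimator whose values on $[0,1/4]$ use only observations with $X_i\le1/2$;

(ii) $c$, for every estimator, if condition 3 is dropped;

(iii) $c$, for every estimator, if the channel may also depend on $X$;

(iv) $c\Delta^2/\log N$, for every estimator, if the variance of $\varepsilon'$ is only known to lie in $[1,1+\Delta]$, where $0<\Delta\le1$.

These bounds already hold for Gaussian noise with a random scale that takes two finite values.

Part (i) covers histogram, kernel and local polynomial fits with windows of width at most $1/4$ and any loss fixed in advance. Together with Corollary 4.4, it gives a precise form to the claim in [1] that a robust loss must be supplemented by global structure. Part (iv) shows that the dependence on $\zeta$ in Theorem 4.3 is nearly optimal, since this change of variance has $\zeta=O(\Delta)$.

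## 6 Conclusion

In Gaussian regression with a continuously varying signal and known residual variance, symmetric label-dependent noise does not change the nonparametric rate, however large the noise is. Recovering the clean function reduces to predicting the noisy labels and solving a calibration problem that does not depend on the function class. Appendix B discusses limitations.

---

# Appendix: Theoretical Derivations and Discussion

## A Technical Details

We first collect analytic facts, then prove an identification lemma and a nondegeneracy lemma, and finally prove the main results.

**Notations.** Inner products are linear in the first argument. A *subchannel* is defined like a channel, except that its mass $a(y)=K(y,\mathbb R)$ may be less than one. Its curve is still given by (2).

We have $|\phi(y-z)|=\phi(y-\operatorname{Re}z)\,e^{(\operatorname{Im}z)^2/2}$. Hence, if $|v|\le1$, then $v*\phi$ is entire and bounded by $e^{(\operatorname{Im}z)^2/2}$, and each derivative is uniformly bounded on horizontal strips. The same holds for $g_K$. Weak-$*$ convergence of such $v$ implies locally uniform convergence of $v*\phi$.

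For a given channel, let $\mathbb P_s$ be the law of $(Y,W)$ when $Y\sim\mathcal N(s,1)$. By Cauchy–Schwarz,
$$\mathbb P_s(\cdot)\le e^{s^2/2}\,\mathbb P_0(\cdot)^{1/2}.\tag{A.1}$$
The true channel therefore belongs to
$$\mathcal K_0=\{K\in\mathcal K:\mathbb P_0(|W|\le L)\ge\alpha_0\},\qquad\alpha_0=\alpha^2e^{-M^2}.$$

### A.1 Preliminaries

**Lemma A.1 (Extrapolation).** Let $G$ be a Hilbert-valued entire function with $\|G(z)\|\le C_0e^{C_0|z|^2}$. If $E\subset I$ and $|E|\ge\kappa$, then
$$\|G\|_*\le C\Big(\int_E\|G(t)\|\,dt\Big)^{1-\gamma},\qquad C=C(C_0,M,\kappa,\gamma).$$

*Proof.* Pairing with unit vectors reduces the claim to scalar $G$. Put $R=M+3$. There is $C_1\ge2$ such that, for all $z\in\mathbb C$,
$$\frac1{|E|}\int_E\log|t-z|\,dt\ge\log(R+|z|)-\log C_1.$$
Indeed, the left side is always at least $-2/\kappa$, and $|t-z|\ge(R+|z|)/3$ when $|z|>2R$. Factoring a polynomial $P$ of degree at most $k$ and applying Jensen's inequality gives $\|P\|_*\le C_1^k|E|^{-1}\int_E|P|$.

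Let $r=C_1^{1/\gamma}$. By Cauchy's estimates, the Taylor polynomial of $G$ of degree $k$ is within $Cr^{-k}$ of $G$ in $\|\cdot\|_*$. With $b=\int_E|G|$, it follows that $\|G\|_*\le C\,C_1^k(b+r^{-k})$. For $0<b<1$, take $k=\lceil\log(1/b)/\log r\rceil$. The cases $b=0$ and $b\ge1$ are immediate. ∎

Under condition 3, this gives $\|G\|_*\le C\{\mathbb E\|G(T)\|\}^{1-\gamma}$.

**Lemma A.2 (Limits of channels).** Every sequence of channels has a subsequence $K_n$ and a subchannel $K$ such that $\langle g_{K_n},\psi\rangle\to\langle g_K,\psi\rangle$ locally uniformly on $\mathbb C$, for every $\psi\in\mathbb H$. If all $K_n\in\mathcal K_0$, then $\int a\phi\ge\alpha_0$.

*Proof.* Take a vague limit of $\pi_n=\phi(y)\,dy\,K_n(y,dw)$. The limit is symmetric in $w$, and its first marginal is at most $\phi$. It therefore equals $\phi(y)\,dy\,K(y,dw)$ for a subchannel $K$. Upper semicontinuity on the compact sets $[-r,r]\times[-L,L]$, with $r\to\infty$, gives the mass bound. Finally,
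$$\langle g_{K_n}(t),\psi\rangle=\int\langle\Phi(y+w),\psi\rangle\,e^{ty-t^2/2}\,d\pi_n.$$
The function $\langle\Phi(\cdot),\psi\rangle$ is continuous and vanishes at infinity by the Riemann–Lebesgue lemma. Large $|y|$ contribute uniformly little. This gives pointwise convergence, and Montel's theorem makes it locally uniform. ∎

For a subchannel with $\int a\phi>0$, put
$$A=a*\phi,\qquad\mu(t)=\frac1{A(t)}\int y\,a(y)\phi(y-t)\,dy=t+\frac{A'(t)}{A(t)}.$$
Then $\mu'(t)>0$, because it is the variance of the density $a(y)\phi(y-t)/A(t)$. The function $g_K(t,\cdot)$ is continuous, and for real $t$ dominated convergence gives
$$g_K(t,0)=A(t),\qquad\lim_{\omega\to0}\frac{\operatorname{Im}g_K(t,\omega)}{\omega}=A(t)\mu(t).\tag{A.2}$$
The same identities hold with $\dot g_K$, $A'$ and $(A\mu)'$ in place of $g_K$, $A$ and $A\mu$.

**Lemma A.3 (Separation).** For $K\in\mathcal K_0$ and $s,t\in I$, we have $\|g_K(s)-g_K(t)\|\ge c|s-t|$.

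*Proof.* Otherwise Lemma A.2 gives a nonzero subchannel for which either $g_K(s)=g_K(t)$ with $s\ne t$, or $\dot g_K(t)=0$. By (A.2), either $\mu(s)=\mu(t)$ or $\mu'(t)=0$. Both are impossible. ∎

### A.2 Identification of the Parametrization

**Lemma A.4.** Let $K,\widetilde K$ be nonzero subchannels. If $\Gamma=\{(s,t)\in I^2:g_{\widetilde K}(s)=g_K(t)\}$ is infinite, then $s=t$ on $\Gamma$.

*Proof.* Let $J=\mu(\mathbb R)$, an open interval. On $J$ define the real-analytic functions $\theta=\mu^{-1}$ and $H=-\log A\circ\theta$. Use tildes for the corresponding objects of $\widetilde K$.

**Step 1: $H=\widetilde H$.** By (A.2), the two functions agree at infinitely many points of the compact set $\mu(I)\cap\widetilde\mu(I)$. They therefore agree on $J\cap\widetilde J$.

If $\sup J<\infty$, then $(\log A)'(t)=\mu(t)-t\to-\infty$ as $t\to\infty$, so $H\to\infty$ at $\sup J$. The same holds at a finite left endpoint. Thus no endpoint of $J$ lies in $\widetilde J$. By symmetry, $J=\widetilde J$.

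**Step 2: A differential equation.** Put $U(x)=H(x)-\{\theta(x)-x\}^2/2$. Since $H'=(\theta-x)\theta'$, we get $U'=\theta-x$. Hence
$$U+\tfrac12(U')^2=H=\widetilde U+\tfrac12(\widetilde U')^2.\tag{A.3}$$
Jensen's inequality and $a\le1$ give $\lambda\{\mu(t)-t\}\le\lambda^2/2-\log A(t)$ for all real $\lambda$. Taking $\lambda=\mu(t)-t$ shows that $U\ge0$.

**Step 3: Comparison.** Start the flow $\dot x_r=-U'(x_r)$ at any $x_0\in J$. Since $U\ge0$, we have $\int_0^r\dot x^2\le U(x_0)$, so the flow cannot reach infinity in finite time. Near a finite endpoint of $J$ it points inward, because $\theta$ diverges there. It therefore exists for all $r\ge0$.

Let $V=\widetilde U-U$. By (A.3), $V=-U'V'-(V')^2/2$ and $V\le(U')^2/2$. Thus
$$\frac{d}{dr}V(x_r)\ge V(x_r),\qquad V(x_r)\le\tfrac12\dot x_r^2.$$
If $V(x_0)>0$, then $\dot x_r^2$ grows exponentially, which contradicts its integrability. So $V\le0$, and by symmetry $V=0$.

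It follows that $\theta=\widetilde\theta$. On $\Gamma$ we have $\widetilde\mu(s)=\mu(t)$, so $s=t$. ∎

### A.3 A Nonvanishing Determinant

Let $B_\nu=\chi_K(\cdot,\nu)*\phi$ and $p_\nu=B_\nu'+i\nu B_\nu$. The function $B_\nu$ is real on $\mathbb R$ and even in $\nu$. Completing the square in (2) gives
$$g_K(t,\nu)=e^{i\nu t-\nu^2/2}B_\nu(t+i\nu),\qquad\dot g_K(t,\nu)=e^{i\nu t-\nu^2/2}p_\nu(t+i\nu).\tag{A.4}$$
Define the entire function
$$D_\omega(s)=p_\omega(s+i\omega)\,p_{-2\omega}(s)\,p_\omega(s-i\omega)-p_{-\omega}(s+i\omega)\,p_{2\omega}(s)\,p_{-\omega}(s-i\omega).$$
For real $s$ the two products are complex conjugates. Write $B=B_\omega$, $F=B_{2\omega}$ and $\beta(s)=B(s+i\omega)$. Expanding gives $D_\omega=4i\omega\Theta$ on $\mathbb R$, where
$$\Theta=F'\operatorname{Re}(\beta'\bar\beta)+F\,(\omega^2|\beta|^2-|\beta'|^2).\tag{A.5}$$

**Lemma A.5.** There is $\epsilon=\epsilon(\alpha_0)\in(0,1/2]$ with the following property. Let real measurable functions satisfy
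$$|v_1|,|v_2|\le a\le1,\qquad a-v_2\le4(a\pm v_1).\tag{A.6}$$
Put $A=a*\phi$, $B=v_1*\phi$ and $F=v_2*\phi$. Suppose that
$$\sup_{\mathbb R}A\ge\alpha_0,\qquad\sup_{\mathbb R}|B|\ge\sup_{\mathbb R}A-\epsilon,\qquad0<\omega\le\epsilon.$$
Then the function $\Theta$ in (A.5) is positive somewhere on $\mathbb R$.

*Proof.* Choose $s_n$ with $|\beta(s_n)|\to\sup_{\mathbb R}|\beta|$. The derivatives of $|\beta|^2$ are bounded, so Taylor's formula gives
$$\operatorname{Re}(\beta'\bar\beta)(s_n)\to0,\qquad\limsup_n\,(|\beta|^2)''(s_n)\le0.\tag{A.7}$$
After passing to a subsequence and changing the sign of $v_1$ if needed, assume $B(s_n)\ge0$. Below, all functions are evaluated at $s_n$ with $n$ large, and implicit constants depend only on $\alpha_0$.

Since $\beta=B+O(\omega)$ uniformly on $\mathbb R$, we have $B\ge\sup A-O(\epsilon)$. Thus $0\le A-B=O(\epsilon)$. By (A.6), $F\ge A-4(A-B)$. For small $\epsilon$, each of $A,B,F$ is therefore at least $\alpha_0/2$.

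The Gaussian mass of $\{|y-s_n|\le\alpha_0/4\}$ is at most $\alpha_0/4$. Hence
$$A+A''=\int a(y)(y-s_n)^2\phi(y-s_n)\,dy\ge c_*:=\alpha_0^3/64.$$
Cauchy–Schwarz and $0\le a-v_1\le2$ give $|A''-B''|\le2\sqrt{A-B}$. So $B''\ge-B+c_*-O(\sqrt\epsilon)$. On the other hand, $(|\beta|^2)''\ge2BB''-O(\omega)$, and (A.7) gives $B''\le O(\epsilon)$. For small $\epsilon$ we conclude that
$$|B''|\le B-c_*/2.$$

Next, $\beta=B+i\omega B'+O(\omega^2)$ and $\beta'=B'+i\omega B''+O(\omega^2)$. Thus $\operatorname{Re}(\beta'\bar\beta)=BB'+O(\omega^2)$, and (A.7) forces $B'=O(\omega^2)$. Consequently,
$$\omega|\beta|-|\beta'|\ge\omega\{B-|B''|-O(\omega)\}\ge\omega c_*/4.$$
The first term of (A.5) tends to zero, so $\liminf_n\Theta(s_n)\ge(\alpha_0/2)(\omega c_*/4)^2>0$. ∎

Very large errors make $\chi_K$ oscillate rapidly in $\omega$, so Lemma A.5 does not apply directly. The next proof finds frequencies at which concentrated groups of errors are in phase and the remaining errors cancel.

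**Lemma A.6.** There is $c>0$ such that, for every $K\in\mathcal K_0$, the set
$$\{\omega\in(0,1/2]:\max_{[-1,1]}|D_\omega|\ge c\}$$
has measure at least $c$.

*Proof.* Suppose that $K_n\in\mathcal K_0$ violates the claim with $c=1/n$. Then $\max_{[-1,1]}|D^{(n)}_\omega|\to0$ in measure on $(0,1/2]$. We pass to subsequences freely.

**Step 1: Splitting the noise.** List the intervals $[l,l+1)$, $l\in\mathbb Z$, by decreasing $\mathbb P_0$-probability of containing $W$ under $K_n$. Call them $Q_{n,j}$, with probabilities $q_{n,j}$. We may assume that $q_{n,j}\to q_j$ for each $j$. Choose $k_n\to\infty$ slowly enough that $\sum_{j\le k_n}|q_{n,j}-q_j|\to0$, and put $G_n=\bigcup_{j\le k_n}Q_{n,j}$.

Let $a$ be a weak-$*$ limit of $K_n(\cdot,G_n)$, and put $A=a*\phi$. Each interval $[l,l+1)$ outside $G_n$ has probability at most $1/k_n$, and only boundedly many meet $[-L,L]$. Hence $A(0)\ge\alpha_0$.

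Take $\epsilon$ from Lemma A.5. Fix $s_0$ with $A(s_0)\ge\sup A-\epsilon/3$, and then fix $k$ with
$$e^{s_0^2/2}\Big(\sum_{j>k}q_j\Big)^{1/2}\le\epsilon/6.\tag{A.8}$$

**Step 2: Aligning the first $k$ intervals.** Let $l_{n,j}$ be the left endpoint of $Q_{n,j}$. Partition the torus $(\mathbb R/2\pi\mathbb Z)^k$ into finitely many boxes of side at most $\epsilon/6$. Classify $\omega\in[0,\epsilon/6]$ by the box that contains $(\omega l_{n,j})_{j\le k}$. Some class has measure at least $2c_1$, where $c_1>0$ does not depend on $n$.

The distances from one member of this class to the others form a set $\Omega_n\subset[0,\epsilon/6]$ of measure at least $c_1$. For $\omega\in\Omega_n$ and $w\in\bigcup_{j\le k}Q_{n,j}$, the number $\omega w$ is within $\epsilon/3$ of $2\pi\mathbb Z$. Therefore
$$1-\cos(\omega w)\le\epsilon/3.\tag{A.9}$$

**Step 3: Cancelling the diffuse part.** Put
$$R_{n,\omega}(s)=\int\!\!\int_{G_n^c}\cos(\omega w)\,K_n(y,dw)\,\phi(y-s)\,dy.$$
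For $s\in[-1,1]$, let $\lambda=\mathbb P_s(W\in\cdot\cap G_n^c)$. By (A.1), $\sup_x\lambda([x,x+1])\le Ck_n^{-1/2}$. Plancherel's theorem, applied to $\lambda*\mathbf 1_{[0,1]}$, gives
$$\int_0^1|R_{n,\omega}(s)|^2\,d\omega\le C\int\lambda([x,x+1])^2\,dx\le Ck_n^{-1/2}.$$

Integrate over $s$ and apply Markov's inequality. We can then choose $\omega_n\in\Omega_n$ with $\omega_n\ge c_1/2$ such that $\max_{[-1,1]}|D^{(n)}_{\omega_n}|\to0$ and both $R_{n,\omega_n}$ and $R_{n,2\omega_n}$ tend to zero in $L^2[-1,1]$. By Montel's theorem and the identity theorem, all three entire functions tend to zero locally uniformly on $\mathbb C$.

**Step 4: Passing to the limit.** Let $\omega_n\to\omega\in(0,\epsilon]$. For $j=1,2$, let $v_j$ be a weak-$*$ limit of $\int_{G_n}\cos(j\omega_nw)\,K_n(\cdot,dw)$. The inequalities (A.6) hold because $1-\cos2x\le4(1\pm\cos x)$. By Step 3,
$$B^{(n)}_{\omega_n}\to B=v_1*\phi,\qquad B^{(n)}_{2\omega_n}\to F=v_2*\phi$$
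locally uniformly, and the resulting $\Theta$ vanishes on $\mathbb R$.

However, (A.1), (A.8) and (A.9) give $A(s_0)-B(s_0)\le\epsilon/3+2\epsilon/6$. So $\sup B\ge\sup A-\epsilon$, which contradicts Lemma A.5. ∎

### A.4 Proof of Proposition 4.2

Write $g=g_K$ and $e=\|\delta\wedge\dot g\|_*$. By Lemma A.3, $\|\dot g(0)\|\ge c$. Set
$$\psi=\frac{\dot g(0)}{\|\dot g(0)\|},\qquad h=\langle\dot g,\psi\rangle,\qquad u=\langle\delta,\psi\rangle,\qquad w=h\delta-u\dot g.$$
Then $h(0)\ge c$ and $\|w\|_*\le e$.

**Step 1: Choosing a frequency.** Cauchy's formula on $|z|=3$ gives $\int_{-1}^1\sup_{|z|\le2}|w(z,\nu)|\,d\nu\le Ce$. By Lemma A.6 and Markov's inequality, there is $\omega\in(0,1/2]$ with $\max_{[-1,1]}|D_\omega|\ge c$ and
$$|w(z,\nu)|\le Ce\qquad\text{for }|z|\le2,\ \nu\in\{\pm\omega,\pm2\omega\}.$$
Let $b_\nu$ be the difference between the functions $B_\nu$ of $K'$ and $K$. It is even in $\nu$. For these $z$ and $\nu$, (A.4) gives
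$$h(z)\,b_\nu(z+i\nu)=u(z)\,p_\nu(z+i\nu)+O(e).\tag{A.10}$$

**Step 2: Going around a triangle.** Fix $s\in[-1,1]$, and let $t_0=s$, $t_1=s+2i\omega$ and $t_2=s-2i\omega$. For $j\ne k$ put
$$\nu_{jk}=\frac{t_k-t_j}{2i},\qquad p_{jk}=p_{\nu_{jk}}\Big(\frac{t_j+t_k}2\Big),\qquad x_j=u(t_j)\prod_{l\ne j}h(t_l).$$
Apply (A.10) at $(t_j,\nu_{jk})$ and at $(t_k,\nu_{kj})$. By evenness, the same value of $b$ appears in both equations. Eliminating it and multiplying by the third value of $h$ gives
$$p_{jk}x_j=p_{kj}x_k+O(e).$$
Combining the three relations yields
$$D_\omega(s)\,x_0=(p_{01}p_{12}p_{20}-p_{10}p_{21}p_{02})\,x_0=O(e).$$

Define $\Psi(z)=D_\omega(z)h(z)h(z+2i\omega)h(z-2i\omega)$. Since $h\delta=u\dot g+w$, we obtain
$$|\Psi(s)|\,\|\delta(s)\|\le Ce\qquad\text{on }[-1,1].$$

**Step 3: Removing $\Psi$.** The four factors of $\Psi$ range over normal families of entire functions. None of these families has zero as a limit, because $h(0)\ge c$ and $\max_{[-1,1]}|D_\omega|\ge c$. A product of nonzero entire functions cannot vanish on $[-1,1]$, so $\max_{[-1,1]}|\Psi|$ is bounded below uniformly.

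As $\Psi'$ is uniformly bounded there, $\|\delta(s)\|\le Ce$ on an interval of length at least $c$. Lemma A.1 gives $\|\delta\|_*\le Ce^{1-\gamma}$. A second application gives $e\le C\{\mathbb E\|(\delta\wedge\dot g)(T)\|\}^{1-\gamma}$. All these quantities are bounded and $\gamma$ is arbitrary, so the proposition follows. ∎

### A.5 Proof of Proposition 4.1

We may assume $\gamma<1/2$. Write $g=g_K$, $\delta=g_{K'}-g$ and $Z=g_{K'}(S)-g(T)$. Put $e^2=\mathbb E\|Z\|^2$, $\rho=\|S-T\|_2$ and $x=\rho+\|\delta\|_*$.

**Step 1: $x\to0$ uniformly as $e\to0$.** Consider any sequence of admissible problems with $e\to0$. Pass to limits $K,\widetilde K$ of the two channels as in Lemma A.2, and to a weak limit of the law of $(S,T)$. Every $(s,t)$ in the support of this limit satisfies $g_{\widetilde K}(s)=g_K(t)$. In particular, $\widetilde K$ is nonzero.

This support is infinite. Otherwise the limiting law of $T$ would be carried by an open set $O$ with $|O|\le\kappa/2$, whereas condition 3 gives $\mathbb P(T\notin O)\ge\kappa^2/2$ along the sequence. Lemma A.4 now shows that $\rho\to0$. Since $\mathbb E\|\delta(T)\|\le e+C\rho$, Lemma A.1 gives $\|\delta\|_*\to0$.

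**Step 2: A self-improving bound.** Taylor's formula gives
$$\delta(S)=Z+(T-S)\dot g(S)+O(|T-S|^2).$$
The middle term disappears after taking the wedge with $\dot g(S)$. Also, $\delta\wedge\dot g$ is $C\|\delta\|_*$-Lipschitz on $I$. Hence
$$\mathbb E\|(\delta\wedge\dot g)(T)\|\le C(e+\rho^2+\rho\|\delta\|_*)\le C(e+x^2).$$

By Lemma A.3, $\rho\le C(e+\|\delta\|_*)$. Together with Proposition 4.2, this gives
$$x\le Ce^{1-\gamma}+Cx^{2-2\gamma}.$$
When $e$ is below a constant, Step 1 lets us absorb the last term. Otherwise the claim holds because $x\le C$. ∎

### A.6 Proof of Theorem 4.3

We prove (ii), which contains (i). Let $P$ denote expectation over a new observation. Write $g=g_K$, $g_j=g_{K_j}$ and $S=S(X)$.

**Step 1: The coarse fit.** Let $d_{K'}(x)=\min_{t\in I}\|\widehat m(x)-g_{K'}(t)\|^2$, and put
$$\Xi_1=\sup_{K'}(P-P_1)(d_{K'}-d_K)\ge0.$$
We claim that $\mathbb E\Xi_1^2\le C/N$.

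Expand $g_{K'}(t)=\sum_jh_j\{t/(2M)\}^j$, where $\|h_j\|\le C4^{-j}$ by Cauchy's estimates. For $t\in I$,
$$\|\widehat m(x)-g_{K'}(t)\|^2=\|\widehat m(x)\|^2+\sum_j\varphi_j(x,K')\Big(\frac t{2M}\Big)^j,$$
where $\varphi_j=\sum_{k+l=j}\operatorname{Re}\langle h_k,h_l\rangle-2\operatorname{Re}\langle\widehat m(x),h_j\rangle$. Therefore
$$|d_{K'}(x)-d_{K''}(x)|\le2\|\varphi(x,K')-\varphi(x,K'')\|_{\ell^2}.$$

Maurer's inequality [20] concerns real functions $\psi_i$ and $\ell^2$-valued functions $\varphi^{(i)}$ on a countable set. It states that if $|\psi_i(a)-\psi_i(b)|\le\|\varphi^{(i)}(a)-\varphi^{(i)}(b)\|$ for all $a,b$, then, for independent random signs,
$$\mathbb E\sup_a\sum_i\epsilon_i\psi_i(a)\le\sqrt2\,\mathbb E\sup_a\sum_{i,j}\epsilon_{ij}\varphi^{(i)}_j(a).$$
In our case the right side is at most $C\sqrt N\sum_j(j+1)4^{-j}$. Symmetrization gives $\mathbb E\Xi_1\le CN^{-1/2}$. The Efron–Stein inequality gives $\operatorname{Var}\Xi_1\le C/N$, which proves the claim.

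Since $Pd_K\le\eta^2$, definition (3) yields
$$P\|g_1(S)-g(T)\|^2\le2Pd_{K_1}+2\eta^2\le4\eta^2+2\Xi_1+2/N.$$
Put $x_1=\|g_1-g\|_*+\|S-T\|_2$. Proposition 4.1 and Jensen's inequality give
$$\mathbb Ex_1^4\le C(\eta^4+1/N)^{1-\gamma}.\tag{A.11}$$

**Step 2: The fine fit.** Condition on the first half of the sample, and put $v=\dot g_1(S)$. For $\delta=g_{K'}-g$, the loss in (4) at $K'$ minus the loss at $K$ is
$$\ell_\delta=\|\delta(S)\wedge v\|^2-2\operatorname{Re}\big\langle\{\Phi(\widetilde Y)-g(S)\}\wedge v,\ \delta(S)\wedge v\big\rangle.$$

**Step 2.1: Fluctuations.** The first term is a $C\|\delta\|_*$-Lipschitz function of $S$. The second has the form $\operatorname{Re}\langle V,\delta(S)\rangle$, where $V$ is a bounded $\mathbb H$-valued variable that does not depend on $K'$. Write each of these functions of $S$ as its value at $-M$ plus the integral of its derivative. Simultaneously for all $K'$, this gives $|(P_2-P)\ell_\delta|\le\|\delta\|_*\Xi_2$, where
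$$\Xi_2=C\|(P_2-P)V\|+C\int_I\Big\{\|(P_2-P)V\mathbf 1_{S>r}\|+|(P_2-P)\mathbf 1_{S>r}|\Big\}dr.$$
A variance calculation gives $\mathbb E\Xi_2^2\le C/N$.

**Step 2.2: Bias.** The conditional mean of $\Phi(\widetilde Y)$ given $X$ is within $2\zeta$ of $g(T)$ in $L^1$. Moreover,
$$g(T)-g(S)=(T-S)v+O\big(|T-S|\,\|g_1-g\|_*+|T-S|^2\big).$$
Since $v\wedge v=0$, the second term of $\ell_\delta$ has mean at most $C\|\delta\|_*(\zeta+x_1^2)$ in absolute value.

**Step 2.3: Inversion.** Now take $K'=K_2$. Put $y=\|\delta\|_*$ and $b=\zeta+x_1^2+\Xi_2+N^{-1/2}$. Since $P_2\ell_\delta\le1/N$, Steps 2.1 and 2.2 give
$$P\|\delta(S)\wedge v\|^2\le Cyb+1/N.$$
We also have $\|(\delta\wedge\dot g)(T)-\delta(S)\wedge v\|\le Cy(|S-T|+\|g_1-g\|_*)$. Proposition 4.2 and $y\le C$ then imply
$$y^{2/(1-\gamma)}\le C(yb+1/N+y^2x_1^2)\le C(yb+1/N).$$
Either $y\le N^{-1/2}$ or $1/N\le yb$. In both cases $y\le Cb^{(1-\gamma)/(1+\gamma)}$. By (A.11) and Jensen's inequality,
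$$\mathbb Ey^2\le C(\eta^4+\zeta^2+1/N)^{(1-\gamma)^2/(1+\gamma)}.$$
The exponent is at least $1-3\gamma$, and we may replace $\gamma$ by $\gamma/3$.

**Step 3: Projection.** By Lemma A.3 and (5), for every $x$,
$$
\begin{aligned}
c|\widehat f(x)-f(x)|&\le\|g(\widehat f(x))-m(x)\|\\
&\le y+\|g_2(f(x))-\widehat m(x)\|+\|\widehat m(x)-m(x)\|\\
&\le2y+2\|\widehat m(x)-m(x)\|.
\end{aligned}
$$
Take $\xi=2y/c$. The $L^2$ bound follows because $\eta\le2$ and $\gamma\le1/2$. ∎

### A.7 Proof of Corollary 4.4

**Part (i).** The real and imaginary parts of $g_K(\cdot,\omega)$ have the form $v*\phi$ with $|v|\le1$. Such functions are 1-Lipschitz. Truncate their Taylor series at degree $O(\log N)$, round the coefficients, and clip the values to $[-1,1]$. This gives a uniform $1/N$-net $\mathcal U$ on $I$ with $\log|\mathcal U|\le C\log^2N$.

For each $\omega$, use half of the data to fit $\cos(\omega\widetilde Y)$ and $\sin(\omega\widetilde Y)$ by least squares over $\{u\circ f':u\in\mathcal U,\ f'\in\mathcal F\}$. For responses and a finite class $\mathcal G$ bounded by one, least squares has risk at most twice the best squared approximation error plus $C(1+\log|\mathcal G|)/N$ [21, Theorem 7.1]. Integrating over $\omega$ and projecting onto the unit ball gives
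$$\mathbb E\eta^2\le C\Big\{\min_{f'\in\mathcal F}\|f'-f\|_2^2+\frac{\log|\mathcal F|+\log^2N}{N}\Big\}.$$
Apply Theorem 4.3 to the other half.

**Part (ii).** Every admissible $f$ is $\Lambda$-Lipschitz for a fixed $\Lambda$. The cube therefore contains two balls of a fixed radius on which $f$ is within $\kappa_0/3$ of its minimum and maximum, respectively. Let $E$ be the middle third of the range of $f$.

Join the balls by a tube of parallel segments. On each segment $f$ takes every value in $E$, so the preimage of $F\subset E$ has length at least $|F|/\Lambda$. Fubini's theorem gives condition 3 with a fixed $\kappa$.

The Hölder ball has a uniform $r$-net of log-cardinality $O(r^{-p/\beta})$. Part (i), with $r=N^{-\beta/(2\beta+p)}$ and $\gamma<p/(2\beta+p)$, gives the upper bound.

For the lower bound take $W=0$. The class contains $Mx_1/2+h$ for every $h$ in a sufficiently small fixed Hölder ball. The minimax risk of Gaussian regression over that ball has order $N^{-2\beta/(2\beta+p)}$ [22]. ∎

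### A.8 Proof of Theorem 5.1

In each construction, a label is either *kept* or receives $\mathcal N(0,\tau^2)$ noise. As $\tau\to\infty$, the law of a label that is not kept approaches $\mathcal N(0,\tau^2)$ in total variation. The limiting distance between two models is therefore at most the $L^1$ distance between their subdensities of kept labels.

Suppose this $L^1$ distance is at most $1/(4N)$. For a large finite $\tau$, the laws of the two samples are then within total variation $1/2$. Le Cam's two-point method bounds the risk below by a constant times the squared distance between the regression functions.

**Parts (i)–(iii).** Let $q(u)=\min\{1,\phi(u-1)/\phi(u)\}$. Keep $Y\sim\mathcal N(t,1)$ with probability $q(Y-t)$, and keep $Y\sim\mathcal N(t+1,1)$ with probability $q(t+1-Y)$. Kept labels are exact. Both subdensities equal $\min\{\phi(y-t),\phi(y-t-1)\}$, which has mass above $0.6$. In each case below, put $f_1=f_0+1$.

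- For (ii), take $f_0\equiv-1$ and $t=-1$.
- For (iii), take $f_0(x)=x-1$ and $t=f_0(X)$.
- For (i), take $f_0(x)=-1+(x-1/2)_+$ and the two channels from (ii). Both models satisfy Assumption 3.1. Apply the argument to the observations with $X_i\le1/2$ and to the loss on $[0,1/4]$.

**Part (iv).** Let $\lambda=c'/\sqrt{\log N}$, where $c'$ is a small absolute constant.

- In the first model, $Y\sim\mathcal N(x,1)$. It is kept with probability $\min\{1,\frac12e^{\lambda Y-\lambda^2\Delta/2}\}$, and a kept label receives $\mathcal N(0,\Delta)$ noise.
- In the second model, $Y\sim\mathcal N(x-\lambda\Delta,1+\Delta)$. It is kept with probability $\min\{1,\frac12e^{\lambda Y}\}$, and a kept label is exact.

Both models satisfy Assumption 3.1 for small $c'$. Without the minima, both subdensities would equal $\frac12e^{\lambda x+\lambda^2(1-\Delta)/2}$ times the $\mathcal N(x+\lambda,1+\Delta)$ density. The minima act only where $Y>(\log2)/\lambda$. They change each subdensity by at most $Ce^{-c/\lambda^2}\le1/(8N)$ in $L^1$. The regression functions differ by $\lambda\Delta$, which proves the bound. ∎

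## B Discussion: Limitations and Future Work

**Theoretical Limitations.** Our model is narrower than that of [1] in three respects: the residual is Gaussian with known variance, the noise is symmetric, and the noise depends on the input only through the label. Theorem 4.3(ii) covers small departures, and Theorem 5.1 rules out unrestricted input dependence and unknown variance. The constants come from compactness and are not explicit. We make no claim about running time, since (3) is nonconvex, and we do not analyze the GRAIN training algorithm itself.

**Future Work.** It remains open whether the remainder $N^{-1+\gamma}$ can be replaced by $N^{-1}$, how the risk behaves as $\alpha\to0$, and which non-Gaussian residual laws allow the same conclusion.
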